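# Nonparametric drift estimation for Hawkes-driven diffusions from spike times alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a one-dimensional diffusion $X$ whose jumps are driven by a multivariate Hawkes process $N$. The process fires and is reset each time it reaches a threshold. Only the firing times and $N$ are recorded: no value of $X$ is observed. We prove that these data determine the drift, the volatility, the reset point and all the jump functions, up to a change of the coordinate of $X$, if and only if at least one jump function is nonzero. For known constant volatility and excitatory jumps of known constant size, we then build a least squares estimator of the drift from one recording of length $T$. Its squared risk over drifts with $p$ bounded derivatives is of order $(\ln T)^{-2p}$, and this rate is minimax.

*Keywords:* Nonparametric estimation. Diffusion. Hawkes process. First passage times. Inverse spectral problem.

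**AMS Classification:** 62G05, 62M05, 60J60, 34A55

## 1 Introduction

We study the equation
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+\sum_{j=1}^M a_j(X_{t-})\,dN^{(j)}_t,\qquad X_0=x_0, \tag{1.1}$$
where $N$ is an $M$-dimensional Hawkes process and $W$ is an independent Brownian motion. With $a_1=\dots=a_M$, this is the model of Dion and Lemler (2019) for the membrane potential of a neuron between two spikes. We add the usual firing rule: when $X$ reaches or passes a threshold $\theta>x_0$, a spike is emitted and $X$ restarts from $x_0$. The spike times are $\tau_1<\tau_2<\cdots$, and the events of $N$ are called *inputs*. The data are the inputs and the spike times on $[0,T]$.

### 1.1 Motivation

Dion and Lemler estimate $b$ from $N$ and from high-frequency samples of $X$, with $\sigma$ and the jump function known. Such samples require an electrode inside the cell, while spike times can be recorded for many cells at once. In the data to which the model was later applied, there are 249 extracellular spike trains and a single membrane potential (Bonnet et al., 2022). The dynamics could therefore be estimated for only one neuron.

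We ask whether the intracellular signal is needed. For an isolated neuron it is, because infinitely many drifts give the same spike train law. A neuron in a network is different. Each recorded input displaces the hidden potential at a known time, and so acts as an experiment on it.

### 1.2 State of the art

When $X$ is observed, penalized least squares estimators of the drift reach the rate $T^{-2p/(2p+1)}$, both without jumps (Comte et al., 2007) and in model (1.1) (Dion and Lemler, 2019). Amorino et al. (2022) estimate the volatility and study the jump function, again from samples of $X$.

Inference from spike times has mostly been parametric; see Paninski et al. (2004), Ditlevsen and Lansky (2007) and the review of Lansky and Ditlevsen (2008). Ladenbauer et al. (2019) use recorded presynaptic spikes as perturbations of a parametric integrate-and-fire model, and fit it by likelihood.

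The closest nonparametric result is due to Bal and Chou (2004), who relate exit times to inverse Sturm–Liouville theory. They show that an exit time law determines one coefficient of a diffusion when the other is known and both are known on part of the domain. They also note that the problem is severely ill-posed. Fok and Chou (2010) combine several exit time laws. Newton and Vega Coso (2026) and the preprint arXiv:2612.37289 use exit data indexed by the starting point. In our problem there is a single starting point, which is unknown, and the perturbations are unknown functions of the hidden state.

### 1.3 Main contribution

Theorem 3.1 characterizes identifiability. One nonzero jump function is enough, whatever its sign, size or support. No coefficient is assumed known anywhere, and no genericity condition is needed. The main step shows that two models with the same data are linked by a Volterra operator that commutes with the jump map. The dynamics of this map then force the two drifts to coincide.

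Theorem 4.2 gives the minimax rate of drift estimation from a single recording, for constant volatility and constant excitatory jumps. To our knowledge, neither the identifiability nor the rate was known.

The proofs borrow several classical ideas. Transformation operators and the insertion of eigenvalues go back to Gelfand, Levitan and Marchenko. The obstruction caused by common zeros is familiar from the three spectra problem (Gesztesy and Simon, 1999). Lemma 6.4 combines a layer-stripping energy estimate in the spirit of Sylvester et al. (1996) with the moment method of Talenti (1987). The lower bound uses the antipodal construction of Hobby and Rice (1965).

### 1.4 Plan of the paper

Section 2 sets out the model. Section 3 treats identifiability and Section 4 estimation. Section 5 discusses the limits of the results. Section 6 contains the proofs, and Section 7 states the spectral theorems that they use.

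## 2 Framework and assumptions

### 2.1 The Hawkes process

The process $N$ is stationary, with intensities
$$\lambda^{(j)}_t=\xi_j+\sum_{i=1}^M\int_{(-\infty,t)}c_{i,j}\,e^{-\alpha(t-u)}\,dN^{(i)}_u .$$
Here $\xi_j>0$, $c_{i,j}\ge0$, and the matrix $(c_{i,j}/\alpha)$ has spectral radius less than one. These parameters are unknown. We write $\bar\lambda=\sum_j\lambda^{(j)}$, $\bar\xi=\sum_j\xi_j$ and $\bar c=\sum_{i,j}c_{i,j}$. By the cluster representation (Hawkes and Oakes, 1974), $\bar\lambda_0$ has moments of all orders. The filtration generated by $N$ and $W$ is $(\mathcal F_t)$.

### 2.2 General model assumptions

**Assumption 2.1.** On $(-\infty,\theta]$:

1. $b$ is $C^1$, $\sigma$ is $C^2$ and positive, and $\int_{-\infty}^\theta dx/\sigma(x)=\infty$.
2. Each map $x\mapsto x+a_j(x)$ is continuous, strictly increasing, and tends to $-\infty$ at $-\infty$.

The second condition says that an input preserves the order of two potentials. It holds for $a_j$ constant and for $a_j(x)=g_j(E_j-x)$ with $0\le g_j<1$.

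Spike times do not change if the potential is measured on another scale. We therefore put $\ell(x)=\int_x^\theta du/\sigma(u)$ and $Y=\ell(X)$. Between inputs, $Y$ is a diffusion on $(0,\infty)$ with unit volatility and drift $\beta$. An input of type $j$ sends $y$ to $\psi_j(y)$. At $0$ the neuron fires and restarts from $y_0$. These quantities are given by
$$\beta\circ\ell=-\frac b\sigma+\frac{\sigma'}2,\qquad \psi_j(\ell(x))=\ell\big(\min\{x+a_j(x),\theta\}\big),\qquad y_0=\ell(x_0).$$
We call $(y_0,\beta,\psi_1,\dots,\psi_M)$ the *normal form* of the model. The law of the data depends on the neuron only through it. Let
$$\mathcal Lf=\tfrac12f''+\beta f',\qquad \rho(y)=\exp\Big(2\int_0^y\beta\Big).$$

**Assumption 2.2.** The function $\rho$ is integrable, and $\mathcal L$ with the Dirichlet condition at $0$ has compact resolvent in $L^2(\rho\,dy)$.

This holds whenever $\beta(y)\to-\infty$. Indeed, if $\beta\le-c$ on the support of a test function $f$, an integration by parts gives $\int f'^2\rho\ge c^2\int f^2\rho$. It therefore covers leaky, quadratic and exponential integrate-and-fire neurons. It also covers the drifts and volatilities of Dion and Lemler with a positive dissipativity constant.

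### 2.3 First results on the model

Let $Q_t$ be the semigroup of $\mathcal L$ killed at $0$, and let $S_jf(y)=f(\psi_j(y))\mathbf 1_{\psi_j(y)>0}$.

**Proposition 2.3.** Let $\zeta$ be a stopping time at which the potential restarts from $x_0$. Consider the input pattern on $(\zeta,\zeta+t]$ made of $l$ inputs, of types $j_1,\dots,j_l$, which cut this interval into pieces of lengths $t_0,\dots,t_l$.

1. Given $\mathcal F_\zeta$ and $N$, on this pattern, the probability of no spike in $(\zeta,\zeta+t]$ is
$$Q_{t_0}S_{j_1}Q_{t_1}\cdots S_{j_l}Q_{t_l}1(y_0). \tag{2.1}$$
2. Given $\mathcal F_\zeta$, the density of the pattern is at least
$$\xi_{j_1}\cdots\xi_{j_l}\exp\big(-\bar\xi t-(\bar\lambda_{\zeta+}+l\bar c)/\alpha\big).$$

The first point follows from the Markov property and the independence of $N$ and $W$. The second follows from the likelihood $\prod\lambda\cdot\exp(-\int\bar\lambda)$ of a point process.

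## 3 Identifiability from spike times

**Theorem 3.1.** Consider a model satisfying Assumptions 2.1 and 2.2.

(i) Suppose that some $a_j$ is not identically zero on $(-\infty,\theta)$. Then every model that satisfies these assumptions and gives the same law to $(N,\tau_1)$ has the same normal form.

(ii) Suppose that all the $a_j$ vanish. Then, for every $n$, there is an $n$-parameter family of distinct drifts which satisfy the assumptions and give the same law to $N$ and the whole spike train, with $\sigma$, $x_0$ and $\theta$ unchanged.

In case (i), once the scale is fixed by giving $\sigma$ and $\theta$, the data determine $x_0$, the function $b$ on all of $(-\infty,\theta]$, and each function $\min\{x+a_j(x),\theta\}$. The overshoot above the threshold has no effect on the data, so nothing more can be recovered. Whether or not the scale is fixed, the data determine which inputs act on the neuron.

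**Remark 3.2.** The proof of (i) uses only windows containing at most one input. It applies to any input process that is independent of $W$ and gives positive density to these patterns.

## 4 Estimation procedure of the drift function

As in Dion and Lemler (2019), the volatility and the jump function are now known. We take $\sigma\equiv1$ and $a_j\equiv a$, where $0<a<y_0=\theta-x_0$ and $x_0,\theta$ are known. Thus inputs are excitatory, and one input does not carry the potential from reset to threshold. We have $\beta(y)=-b(\theta-y)$, and all the $S_j$ equal $Sf(y)=f(y-a)\mathbf 1_{y>a}$.

For an integer $p\ge1$ and $L\ge2$, let $\mathcal B$ be the set of $\beta\in C^p[0,\infty)$ such that
$$|\beta(0)|\le L,\qquad \max_{1\le i\le p}\|\beta^{(i)}\|_\infty\le L,\qquad \beta\le-1/L\ \text{ on }[L,\infty).$$
Compactness of the resolvent is not required here. The drift is estimated on a compact interval $A\subset(-\infty,\theta)$ of positive length, and $\|\cdot\|_A$ denotes the norm of $L^2(A)$.

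### 4.1 Least squares estimator

Put $H=\ln T$, $n_T=\lfloor T/(H+1)\rfloor$ and $s_i=i(H+1)$ for $0\le i<n_T$. Call $i$ *active* if there is a spike in $(s_i,s_i+1]$, and let $\zeta_i$ be the first one. Let $U_i(t)$ be the indicator that there is no spike in $(\zeta_i,\zeta_i+t]$. Let $F_{\beta',i}(t)$ be the probability (2.1), computed with the drift $\beta'$ and the inputs observed in that window. The contrast is
$$\gamma_T(\beta')=\frac1{n_T}\sum_{i\text{ active}}\frac1H\int_0^H\big(U_i(t)-F_{\beta',i}(t)\big)^2dt .$$
Let $\mathcal B_T\subset\mathcal B$ be a minimal $T^{-1/4}$-net of $\mathcal B$ for the uniform norm on $[0,T^{1/5}]$. Since the elements of $\mathcal B$ are $L$-Lipschitz, $\ln|\mathcal B_T|\le CT^{9/20}$. We define
$$\widehat\beta\in\operatorname*{arg\,min}_{\beta'\in\mathcal B_T}\gamma_T(\beta'),\qquad \widehat b(x)=-\widehat\beta(\theta-x).$$

### 4.2 Risk bound

Let $n_0=\lceil y_0/a\rceil\ge2$. For $\mathbf t=(t_0,\dots,t_l)$, write $|\mathbf t|=\sum t_i$ and let $F^l_\beta(\mathbf t)$ denote (2.1). The contrast controls the distance
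$$\varepsilon(\beta,\tilde\beta)=\sum_{l=1}^{n_0}\int_{\mathbb R_+^{l+1}}\big|F^l_\beta-F^l_{\tilde\beta}\big|(\mathbf t)\,e^{-|\mathbf t|}\,d\mathbf t ,$$
and this distance controls the drift.

**Proposition 4.1.** There are $C,\delta_0>0$ such that, for $\beta,\tilde\beta\in\mathcal B$ and $0<\delta\le\delta_0$,
$$\varepsilon(\beta,\tilde\beta)\le\delta\quad\Longrightarrow\quad\|b-\tilde b\|_A\le C\big(\ln(1/\delta)\big)^{-p}.$$

**Theorem 4.2.** There are $c,C>0$ such that, for $T$ large enough,
$$\frac c{(\ln T)^{2p}}\le\inf_{b^*}\sup_{\beta\in\mathcal B}\mathbb E\|b^*-b\|_A^2\le\sup_{\beta\in\mathcal B}\mathbb E\|\widehat b-b\|_A^2\le\frac C{(\ln T)^{2p}} .$$
The infimum is over all estimators based on the inputs and the spike times on $[0,T]$. The constants depend on $p$, $L$, $A$, $a$, $x_0$, $\theta$ and the Hawkes parameters.

Spike times thus suffice for consistent estimation, but the polynomial rate available from samples of $X$ becomes logarithmic.

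## 5 Discussion

Theorem 3.1 allows all the coefficients to be unknown. Theorem 4.2 is narrower: we do not obtain rates when $\sigma$ or the jumps are unknown, or when all inputs are inhibitory. The estimator depends on $(p,L)$ and requires a search over a large net, so it establishes the rate without being a practical algorithm. Finally, every input that acts through the jump term is assumed to be recorded. Unrecorded neurons enter only through the Brownian noise.

## 6 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. Objects attached to a second model carry a tilde. Assumptions 2.1 and 2.2 are in force in Sections 6.1 to 6.3.

### 6.1 Preliminary results

Let $\varphi(\cdot,z)$ solve $-2\mathcal L\varphi=z\varphi$ with $\varphi(0)=0$ and $\varphi'(0)=1$. Multiplication by $\sqrt\rho$ turns $-2\mathcal L$ into the nonnegative operator $-d^2/dy^2+q$, where $q=\beta^2+\beta'$. Section 7 therefore applies, with $s=\sqrt\rho\,\varphi$.

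Write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\rho\,dy)$ and $\nu$ for the spectral measure, which is discrete. For $z=0$, the only square integrable solutions are the constants. Hence $\nu$ is carried by $(0,\infty)$. For each eigenvalue $z$, Green's formula gives $\langle1,\varphi(\cdot,z)\rangle=1/z$. For bounded $h$ and $t>0$,
$$Q_th(y)=\int e^{-zt/2}\varphi(y,z)\,\langle h,\varphi(\cdot,z)\rangle\,\nu(dz). \tag{6.1}$$

Let $\mathcal C$ be the bounded Borel functions on $(0,\infty)$ with bounded support, and $\mathcal M$ the finite signed measures on $(0,\infty)$ with bounded support. For $f\in\mathcal C$ and $\mu\in\mathcal M$, set
$$\mathcal Uf(z)=\langle f,\varphi(\cdot,z)\rangle,\qquad\mathcal U\mu(z)=\int\varphi(y,z)\,\mu(dy).$$
By (A2), these are entire functions bounded by $Ce^{C\sqrt{|z|}}$.

**Lemma 6.1.** An entire function that is bounded by $Ce^{C\sqrt{|z|}}$ and vanishes on the support of $\nu$ is zero.

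*Proof.* Otherwise, by Jensen's formula, it has $O(\sqrt z)$ zeros in $[0,z]$. By the min–max principle, the number of eigenvalues in $[0,z]$ is at least that of the Dirichlet problem on $(0,R)$, which is asymptotic to $R\sqrt z/\pi$. Since $R$ is arbitrary, this is a contradiction. $\square$

Now take two models and put $w=\sqrt{\tilde\rho/\rho}$. By (A3), there is a continuous kernel $K$ on $\{0\le y\le x\}$, with $K(x,0)=0$, such that
$$\tilde\rho(x)\tilde\varphi(x,z)=w(x)\rho(x)\varphi(x,z)+\int_0^xK(x,y)\rho(y)\varphi(y,z)\,dy .$$
The Volterra operator
$$\mathcal Tf(y)=w(y)f(y)+\int_y^\infty K(x,y)f(x)\,dx$$
is a bijection of $\mathcal C$, and $\mathcal U\mathcal Tf=\tilde{\mathcal U}f$.

We also need test functions with bounded support. Let $\mathcal P$ be the set of functions
$$\Phi(z)=\int_0^\infty g(y)\,\frac{\sin(y\sqrt z)}{\sqrt z}\,dy,\qquad g\in C_c^\infty(\mathbb R)\text{ odd}.$$
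They decrease rapidly on $[0,\infty)$ and separate measures of polynomial growth there. By the Paley–Wiener theorem and (A2), $\mathcal P$ is stable under multiplication by $\varphi(y,\cdot)$.

Let $\mathcal T_0$ be the operator $\mathcal T$ obtained when the second drift is zero. The function $f_\Phi=\mathcal T_0g$ is continuous, belongs to $\mathcal C$, and satisfies $\mathcal Uf_\Phi=\Phi$. Consequently $f_\Phi=\int\Phi(z)\varphi(\cdot,z)\,\nu(dz)$, uniformly on bounded sets, and $\mathcal T\tilde f_\Phi=f_\Phi$.

**Lemma 6.2.** For $\mu,\tilde\mu\in\mathcal M$, the following are equivalent.

(a) $\mu(Q_t1)=\tilde\mu(\tilde Q_t1)$ for all $t>0$.

(b) The measures $(\mathcal U\mu)\,\nu$ and $(\tilde{\mathcal U}\tilde\mu)\,\tilde\nu$ are equal.

(c) $\tilde\mu(f)=\mu(\mathcal Tf)$ for all $f\in\mathcal C$.

When these hold, we write $\mu\sim\tilde\mu$.

*Proof.* By (6.1), $\mu(Q_t1)=\int e^{-zt/2}z^{-1}\mathcal U\mu(z)\,\nu(dz)$. Uniqueness of Laplace transforms shows that (a) and (b) are equivalent.

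Next, $\mu(\mathcal T\tilde f_\Phi)=\int\Phi\,\mathcal U\mu\,d\nu$ and $\tilde\mu(\tilde f_\Phi)=\int\Phi\,\tilde{\mathcal U}\tilde\mu\,d\tilde\nu$. So (c) implies (b), and (b) implies the identity in (c) for $f=\tilde{\mathcal T}_0g$ with $g\in C_c^\infty(0,\infty)$. Both sides of this identity are measures in $g$, so it extends to all $g\in\mathcal C$. Finally, $\tilde{\mathcal T}_0$ is onto. $\square$

**Lemma 6.3.** Let $\mu_i\sim\tilde\mu_i$ for $i$ in some index set. Suppose that the functions $\mathcal U\mu_i$ have no common complex zero, and that the same holds for the $\tilde{\mathcal U}\tilde\mu_i$. Then $\beta=\tilde\beta$.

*Proof.* By (b), the function $\mathcal U\mu_i\,\tilde{\mathcal U}\tilde\mu_j-\mathcal U\mu_j\,\tilde{\mathcal U}\tilde\mu_i$ vanishes on the support of $\nu$. It is therefore zero, by Lemma 6.1. The ratios $\tilde{\mathcal U}\tilde\mu_i/\mathcal U\mu_i$ thus define a single meromorphic function, which by hypothesis has neither poles nor zeros. It has order at most $1/2$, so it is a constant $c$.

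Now (b) gives $\nu=c\tilde\nu$. By (A1), $c=1$ and $q=\tilde q$. Since $\sqrt\rho$ is the only square integrable solution of $f''=qf$ with $f(0)=1$, we get $\rho=\tilde\rho$. $\square$

### 6.2 Proof of Theorem 3.1(i)

Take two models with the same law of $(N,\tau_1)$. Fix an input type $j$ and drop it from the notation. Proposition 2.3 with $\zeta=0$, together with continuity in the time variables, gives
$$Q_t1(y_0)=\tilde Q_t1(\tilde y_0),\qquad Q_tSQ_v1(y_0)=\tilde Q_t\tilde S\tilde Q_v1(\tilde y_0),\qquad t,v>0. \tag{6.2}$$
The first identity says that $\delta_{y_0}\sim\delta_{\tilde y_0}$. Comparing the atoms in (c), we find $y_0=\tilde y_0$.

**Step 1: $\mathcal T$ intertwines the jumps.** For $\Phi\in\mathcal P$, let $\mu_\Phi\in\mathcal M$ have density $\rho f_{\Phi\varphi(y_0,\cdot)}$. Define $\tilde\mu_\Phi$ in the same way in the second model. By Parseval's identity, for bounded $h$,
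$$\mu_\Phi(h)=\int\Phi(z)\,\varphi(y_0,z)\,\langle h,\varphi(\cdot,z)\rangle\,\nu(dz). \tag{6.3}$$
Compare (6.3) with (6.1). If $Q_th(y_0)=\tilde Q_t\tilde h(y_0)$ for all $t>0$, uniqueness of Laplace transforms gives $\mu_\Phi(h)=\tilde\mu_\Phi(\tilde h)$.

By (6.2), this applies to $h=Q_v1$ and to $h=SQ_v1$. Hence $\mu_\Phi\sim\tilde\mu_\Phi$ and $\mu_\Phi S\sim\tilde\mu_\Phi\tilde S$. Using (c) for both pairs, we obtain for $f\in\mathcal C$
$$\mu_\Phi(S\mathcal Tf)=\tilde\mu_\Phi(\tilde Sf)=\mu_\Phi(\mathcal T\tilde Sf).$$
The function $h=S\mathcal Tf-\mathcal T\tilde Sf$ belongs to $\mathcal C$, because $\psi$ and $\tilde\psi$ tend to infinity. Since $\Phi$ is arbitrary, (6.3) shows that $\varphi(y_0,\cdot)\,\mathcal Uh$ vanishes on the support of $\nu$. Lemma 6.1 gives $\mathcal Uh=0$. Therefore
$$S\mathcal Tf=\mathcal T\tilde Sf\quad\text{a.e., for every }f\in\mathcal C. \tag{6.4}$$

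**Step 2: the jump maps coincide.** Define
$$V(x,y)=w(y)+\int_y^xK(x',y)\,dx'\quad\text{for }0\le y\le x,$$
and $V(x,y)=0$ for $y>x$. The function $V$ is continuous on $\{y\le x\}$, with $V(x,x)>0$ and $V(x,0)=1$. For $y>0$, $V(\cdot,y)$ is the distribution function of the measure $V_y:f\mapsto\mathcal Tf(y)$. By (c), we have $\sum c_i\delta_{y_i}\sim\sum c_iV_{y_i}$ whenever the latter finite sum has bounded support.

Let $y_*=\inf\{y:\psi(y)>0\}$, and define $\tilde y_*$ likewise. For $x>\tilde y_*$, apply (6.4) to $f=\mathbf 1_{(0,\tilde\psi(x)]}$. Since $\tilde Sf=\mathbf 1_{(\tilde y_*,x]}$, we get
$$V(\tilde\psi(x),\psi(y))\,\mathbf 1_{y>y_*}=V(x,y)-V(\tilde y_*,y)\quad\text{for a.e. }y.$$
The essential support of the right side has supremum $x$. The left side is thus nonzero, and its essential support has supremum $\psi^{-1}(\tilde\psi(x))$. So $\psi=\tilde\psi$ on $(\tilde y_*,\infty)$, and then everywhere by continuity and monotonicity.

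This holds for every input type. By continuity, the last display now gives
$$V(\psi(x),\psi(y))=V(x,y)\qquad(y_*\le y\le x), \tag{6.5}$$
$$V(x,y)=V(y_*,y)\qquad(0<y<y_*\le x). \tag{6.6}$$

**Step 3: the drifts coincide.** Choose $j$ such that $\psi$ is not the identity. We produce a family as in Lemma 6.3, according to the sign of $a_j(\theta)$.

*Case $a_j(\theta)>0$, that is, $y_*>0$.* For $0<y<y_*$, (6.6) shows that $V_y$ is carried by $(0,y_*]$. Hence $\delta_y\sim V_y$. The functions $\mathcal U\delta_y=\varphi(y,\cdot)$ have no common zero, because $\varphi'(0,z)=1$. Exchanging the two models gives pairs whose second members are the $\delta_y$. The union of the two families satisfies the hypothesis of Lemma 6.3.

*Case $a_j(\theta)<0$, that is, $\psi(0)>0$.* The iterates $e_n=\psi^n(0)$ increase strictly, and $\psi^n$ maps $[0,\infty)$ onto $[e_n,\infty)$. Since $V(\cdot,0)=1$, (6.5) gives $V(x,e_n)=1$ for $x\ge e_n$. Hence $\delta_{e_n}\sim\delta_{e_n}$ for all $n\ge1$.

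Suppose that $\varphi(e_n,z)=0$ for all $n$. Then $z$ is real, being a Dirichlet eigenvalue on $(0,e_1)$. The restrictions of $\varphi(\cdot,z)$ to the intervals $(e_n,e_{n+1})$ are nonzero and have disjoint supports. They span an infinite-dimensional space on which the Rayleigh quotient equals $z$, which contradicts Assumption 2.2. The same argument applies to the second model, so Lemma 6.3 applies.

*Case $a_j(\theta)=0$.* Now $\psi$ is a homeomorphism of $[0,\infty)$, and (6.5) also holds for $\psi^{-1}$. Replacing $\psi$ by its inverse if necessary, we may assume that $\psi(x)\le x$ for arbitrarily large $x$. Every orbit is then monotone and bounded, and has a limit $\psi^\infty(x)$.

Let $I$ be a component of $\{x:\psi(x)\ne x\}$. On $I$, the limit $\psi^\infty$ is a constant $e$, one of the endpoints of $I$. Iterating (6.5) gives
$$V(x,y)=V(\psi^\infty(x),e)\qquad(y\in I,\ x\ge y).$$
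Take $y<y'$ in $I$. Then $V(x,y)-V(x,y')$ equals $w(e)$ for $y\le x<y'$ and is zero otherwise. Thus
$$\delta_y-\delta_{y'}\sim w(e)\,(\delta_y-\delta_{y'}).$$
A common zero $z$ of the transforms would make $\varphi(\cdot,z)$ or $\tilde\varphi(\cdot,z)$ constant on $I$. By uniqueness for the differential equation, it would be constant everywhere, which is impossible. Lemma 6.3 applies again.

In all three cases $\beta=\tilde\beta$. $\square$

### 6.3 Proof of Theorem 3.1(ii)

The spike train is now a renewal process independent of $N$. It is enough to preserve the law of $\tau_1$.

The function $\varphi(y_0,\cdot)$ has infinitely many zeros, all positive: they are the Dirichlet eigenvalues on $(0,y_0)$. Let $z_*$ be one of them, let $c>0$, and put
$$g=\varphi(\cdot,z_*),\qquad\Gamma(y)=1+c\int_0^yg^2\rho .$$
For a solution $f$ of $-2\mathcal Lf=zf$ with $z\neq z_*$, set
$$\omega_f=\frac{\rho\,(gf'-g'f)}{z_*-z},\qquad\mathcal Df=f-\frac{c\,g\,\omega_f}\Gamma .$$
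Note that $\omega_f'=\rho gf$. By (A4), $\sqrt\rho\,\mathcal Df$ solves the equation with potential $\tilde q=q-2(\ln\Gamma)''$, whose spectral measure is $\tilde\nu=\nu+c\delta_{z_*}$.

We must check that $\tilde q$ comes from an admissible drift. Since $(\rho gg')'=\rho g'^2-z_*\rho g^2$,
$$h:=\mathcal D1=1+\frac{c\rho gg'}{z_*\Gamma}=\frac1\Gamma\Big(1+\frac c{z_*}\int_0^yg'^2\rho\Big)>0,$$
and $h(0)=h(y_0)=1$. Put $\tilde\beta=\beta+h'/h$. This drift is $C^1$, it has $\tilde\rho=\rho h^2$, and its potential is $\tilde q$. Direct differentiation gives $\rho h^2=\rho-(c\,\omega_1^2/\Gamma)'$, so $\int\tilde\rho\le\int\rho+c/z_*^2$. As $\tilde\nu$ is discrete, Assumption 2.2 holds.

Finally, $\tilde\varphi=\mathcal D\varphi/h$. Since $g(y_0)=0$, we have $\tilde\varphi(y_0,\cdot)=\varphi(y_0,\cdot)$. This function vanishes at $z_*$, so $\tilde\varphi(y_0,\cdot)\,\tilde\nu=\varphi(y_0,\cdot)\,\nu$. By Lemma 6.2, the law of $\tau_1$ is unchanged.

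The zeros of $\varphi(y_0,\cdot)$ are unchanged too, so the construction can be repeated at $n$ distinct zeros. The resulting spectral measures $\nu+\sum_{i\le n}c_i\delta_{z_i}$ are distinct, and hence so are the drifts. $\square$

### 6.4 Additional result

**Lemma 6.4.** Let $0<R'<R$, and let $\beta,\tilde\beta$ lie in a bounded subset of $C^p[0,R]$. For $\operatorname{Re}k>0$, let $r(x,k)$ be holomorphic in $k$, with $|r|\le1$ and
$$\partial_xr=2kr+\beta(x)(1-r^2),\qquad0\le x\le R. \tag{6.7}$$
Let $\tilde r$ satisfy the same conditions with $\tilde\beta$. Suppose that $|r(0,k)-\tilde r(0,k)|\le\delta e^{C_0k}$ for all integers $k\ge2$. Then, for $\delta$ small,
$$\|\beta-\tilde\beta\|_{L^2(0,R')}\le C\big(\ln(1/\delta)\big)^{-p}.$$
The constant $C$ and the bound on $\delta$ depend only on $p$, $R$, $R'$, $C_0$ and the bounded set.

*Proof.* **Step 1: passage to the time domain.** Let $r_0$ solve (6.7) with $r_0(R,k)=0$. The identity
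$$\partial_x|r_0|^2=4\operatorname{Re}k\,|r_0|^2+2\beta\operatorname{Re}r_0\,(1-|r_0|^2)$$
shows that $r_0$ exists on $[0,R]$ and that $|r_0|\le1$, for $\operatorname{Re}k\ge0$. The linear equation satisfied by $r-r_0$ gives
$$|r(0,k)-r_0(0,k)|\le Ce^{-2R\operatorname{Re}k}. \tag{6.8}$$
Moreover,
$$r_0(x,k)=-\int_x^Re^{-2k(y-x)}\beta(y)\,dy+\int_x^Re^{-2k(y-x)}\beta(y)\,r_0(y,k)^2\,dy .$$
The first term is $O((1+|k|)^{-1})$. By Gronwall's lemma, so is $r_0$. The second term is therefore $O((1+|k|)^{-2})$.

By the Paley–Wiener theorem, $r_0(x,k)=\int_0^\infty e^{-2kt}g(x,t)\,dt$. Furthermore, $t\mapsto g(x,t)+\beta(x+t)\mathbf 1_{x+t<R}$ is bounded in the Sobolev space $H^1(0,\infty)$ and continuous in $x$ for its norm. Let $h=g*g$, the convolution being in $t$. On the triangle $\Delta=\{x,t\ge0,\ x+t\le R\}$,
$$g(x,t)=-\beta(x+t)+\int_0^t\beta(x+y)\,h(x+y,t-y)\,dy .$$
The functions $h$ and $\partial_th=g(x,0)\,g+g*\partial_tg$ are continuous and bounded on $\Delta$. Hence $g\in C^1(\Delta)$, and
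$$\partial_tg=-\beta'(x+t)+\int_0^t\beta(x+y)\,\partial_th(x+y,t-y)\,dy,$$
$$\partial_xg=\partial_tg-\beta(x)h,\qquad g(x,0)=-\beta(x). \tag{6.9}$$

Suppose that $g\in C^i(\Delta)$ with $1\le i<p$. A derivative of $h$ of order at most $i$ is a sum of boundary products and of convolutions of two derivatives of $g$. In each convolution, one factor has order less than $i$ and can take one more derivative in $t$. So $h$ and $\partial_th$ are $C^i$, and the last two displays give $g\in C^{i+1}(\Delta)$. By induction, $g$ is bounded in $C^p(\Delta)$.

**Step 2: a moment problem.** Put $d(t)=g(0,t)-\tilde g(0,t)$. By (6.8) and the Paley–Wiener theorem, there is a function $\omega$ with $\|\omega\|_2\le C$ such that
$$r(0,k)-\tilde r(0,k)=\int_0^Re^{-2kt}d(t)\,dt+(1+k)\int_R^\infty e^{-2kt}\omega(t)\,dt .$$
For $f\in C^1[0,1]$, let $f^\sharp(t)=e^{-4t}f(e^{-2t})$ and
$$\Lambda(f)=\int_0^Rd\,f^\sharp\,dt+\int_R^\infty\omega\,\big(f^\sharp-\tfrac12(f^\sharp)'\big)\,dt .$$
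Then $|\Lambda(f)|\le C\|f\|_{C^1}$, and the hypothesis gives $|\Lambda(z^i)|\le\delta e^{C_0(i+2)}$ for all $i\ge0$. If $f$ is supported in $(e^{-2R},1]$, then $\Lambda(f)=\int_0^1fD$, where $D(z)=\frac z2\,d(-\frac12\ln z)$.

Fix a smooth function $\chi$ supported in $(e^{-2R},1]$ and equal to $1$ on $[e^{-2R'},1]$. Let $P$ be the projection of $\chi D$ in $L^2(0,1)$ onto the polynomials of degree at most $n$. We use four standard facts of polynomial approximation (DeVore and Lorentz, 1993):

- By Jackson's theorem, $\|\chi D-P\|_2\le Cn^{-p}$.
- There is a polynomial $\Theta$ of degree at most $n$ with $\|\chi-\Theta\|_{C^1}\le Cn^{-p-3}$.
- By the Markov and Nikolskii inequalities, $\|P\|_{C^1}\le Cn^3\|P\|_2$.
- The absolute values of the coefficients of $\Theta P$ sum to at most $C^n\|P\|_2$.

It follows that
$$\|P\|_2^2=\Lambda(\chi P)=\Lambda\big((\chi-\Theta)P\big)+\Lambda(\Theta P)\le\big(Cn^{-p}+\delta e^{Cn}\big)\|P\|_2 .$$
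Take $n=\lfloor c\ln(1/\delta)\rfloor$ with $c$ small. We obtain $\|d\|_{L^2(0,R')}\le C(\ln(1/\delta))^{-p}$.

**Step 3: energy estimate.** Let $E(x)=\int_0^{R'-x}(g-\tilde g)^2(x,t)\,dt$. We use (6.9) and the identity $h-\tilde h=(g+\tilde g)*(g-\tilde g)$. The boundary terms at $t=R'-x$ cancel, leaving
$$E'\le-(\beta-\tilde\beta)^2+C|\beta-\tilde\beta|\sqrt E+CE\le-\tfrac12(\beta-\tilde\beta)^2+CE .$$
Multiply by $e^{-Cx}$ and integrate. This gives $\int_0^{R'}(\beta-\tilde\beta)^2\le CE(0)$, and $E(0)=\|d\|^2_{L^2(0,R')}$. $\square$

### 6.5 Proof of Proposition 4.1

We show that the data give the logarithmic derivatives at $a$ of the decreasing and increasing solutions of $2\mathcal Lf=k^2f$. All constants are uniform over $\mathcal B$ and over real $k\ge2$. Note that $\beta\le L_1:=L+L^2$.

**Step 1: the Green function.** Let $s=k^2/2$ and $\varphi=\varphi(\cdot,-k^2)$. Let $u(y)=\mathbb E_ye^{-s\tau}$, where $\tau$ is the hitting time of $0$ in the absence of inputs. Then $\varphi$ increases, $u$ decreases, and
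$$\rho\,(\varphi'u-\varphi u')=1. \tag{6.10}$$
The operator $G=\int_0^\infty e^{-st}Q_t\,dt$ has kernel $G(y,x)=2\rho(x)\varphi(x\wedge y)u(x\vee y)$.

Comparison with a Brownian motion of drift $L_1$ gives $|u'|/u\le k+2L_1$. Also $\rho\varphi'\ge1$. Hence $G(y,a)\ge e^{-Ck}$ at the two points $y_0>a$ and
$$y_1:=y_0-(n_0-1)a\in(0,a].$$
By (6.10), $G(y,\cdot)$ is uniformly Lipschitz on bounded sets. For $|f|\le1$, (6.10) also gives
$$|(Gf)'|\le\frac{2\rho\varphi'|u'|}s\le\frac{2|u'|}{su}\le C .$$

Let $\Pi(y)=\int_a^\infty G(y,x)\,dx$. Integrating $(\rho u')'=k^2\rho u$ and $(\rho\varphi')'=k^2\rho\varphi$, we find
$$s\Pi(y_1)=-\varphi(y_1)\rho(a)u'(a),\qquad s\Pi(y_0)=1-u(y_0)\rho(a)\varphi'(a).$$
Therefore
$$m_+:=-\frac{u'(a)}{u(a)}=\frac{k^2\,\Pi(y_1)}{G(y_1,a)},\qquad m_-:=\frac{\varphi'(a)}{\varphi(a)}=\frac{2-k^2\,\Pi(y_0)}{G(y_0,a)} . \tag{6.11}$$

**Step 2: the response just after an input.** For $y\in\{y_0,y_1\}$ and small $v$,
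$$\Pi(y)-GSQ_v1(y)=\int_0^\infty G(y,a+x)\,\mathbb P_x(\tau\le v)\,dx .$$
For $x\ge v^{1/3}$ we have $\mathbb P_x(\tau\le v)\le Cv$. For $x<v^{1/3}$, Girsanov's theorem and Pinsker's inequality give $\mathbb P_x(\tau\le v)=\mathbb P(|W_v|\ge x)+O(\sqrt v)$. The integral thus equals $G(y,a)\sqrt{2v/\pi}+O(v^{5/6})$. Averaging over $v\in(0,\eta)$,
$$\Xi_\eta(y):=\frac1\eta\int_0^\eta GSQ_v1(y)\,dv=\Pi(y)-\frac23\sqrt{\frac{2\eta}\pi}\;G(y,a)+O(\eta^{5/6}). \tag{6.12}$$

The quantity $\Xi_\eta(y_0)$ is an integral of $F^1_\beta$. Since $s\ge1$, we have $|\Xi_\eta(y_0)-\tilde\Xi_\eta(y_0)|\le C\delta/\eta$.

To reach $y_1$, use a burst of inputs just after the reset. Average
$$\int_0^\infty e^{-st}F^{n_0}_\beta(t_0,\dots,t_{n_0-2},t,v)\,dt$$
over $v\in(0,\eta)$ and over $t_0,\dots,t_{n_0-2}\in(0,\eta^2)$. During the first $n_0-1$ inputs, the process is killed with probability $O(\eta)$. If it survives, it ends at mean distance $O(\eta)$ from $y_1$. Since $\Xi_\eta$ is bounded and uniformly Lipschitz, the average equals $\Xi_\eta(y_1)+O(\eta)$. Hence
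$$|\Xi_\eta(y_1)-\tilde\Xi_\eta(y_1)|\le C\eta+C\delta\,\eta^{1-2n_0}.$$

Take $\eta=\delta^{1/(2n_0)}$, and use (6.12) at $\eta$ and at $4\eta$. At both $y_0$ and $y_1$, the values of $\Pi(y)$ and of $G(y,a)$ in the two models differ by at most $C\eta^{1/3}$. By (6.11),
$$|m_\pm-\tilde m_\pm|\le e^{Ck}\,\delta^{1/(6n_0)}. \tag{6.13}$$

**Step 3: reflection coefficients.** For complex $k$ with $\operatorname{Re}k>0$, let $u$ be the solution in $L^2(\rho\,dy)$. It extends the previous one holomorphically in $k$. Consider the two functions
$$f(x)=u(a+x),\quad x\ge0,\qquad\text{and}\qquad f(x)=\varphi(a-x),\quad0\le x\le a .$$
They solve $f''+2\beta_\pm f'=k^2f$, with $\beta_+(x)=\beta(a+x)$ and $\beta_-(x)=-\beta(a-x)$ respectively. With the weights $\rho_\pm(x)=\rho(a\pm x)$, integration by parts gives
$$-\rho_\pm(x)f'(x)\overline{f(x)}=\int_x\rho_\pm\,\big(|f'|^2+k^2|f|^2\big),$$
the integral running to the right end of the domain. Hence $\operatorname{Re}(f'\bar f/k)\le0$.

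It follows that $r=(kf+f')/(kf-f')$ satisfies $|r|\le1$. A direct computation shows that $r$ solves (6.7) with the drift $\beta_\pm$. For real $k$ we have $r(0,k)=(k-m_\pm)/(k+m_\pm)$, with $m_\pm>0$.

By (6.13), Lemma 6.4 applies on both sides of $a$, with $\delta^{1/(6n_0)}$ in place of $\delta$. On the right, $R$ is arbitrary. On the left, $R=a$. The two resulting intervals can be chosen to cover $\theta-A$. $\square$

### 6.6 Proof of the upper bound in Theorem 4.2

**Step 1: concentration of the contrast.** Let $Z_i(\beta')$ be the $i$-th summand of $n_T(\gamma_T(\beta')-\gamma_T(\beta))$, taken to be zero if $i$ is inactive. It is $\mathcal F_{s_{i+1}}$-measurable and bounded by $1$. By Proposition 2.3,
$$D_i(\beta'):=\mathbb E[Z_i(\beta')\mid\mathcal F_{s_i}]=\mathbb E\Big[\mathbf 1_{i\text{ active}}\,\frac1H\int_0^H(F_{\beta',i}-F_{\beta,i})^2\,dt\ \Big|\ \mathcal F_{s_i}\Big].$$
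By Azuma's inequality and a union bound,
$$\max_{\beta'\in\mathcal B_T}\Big|\frac1{n_T}\sum_i(Z_i-D_i)(\beta')\Big|\le T^{-1/5},$$
outside an event of probability at most $2\exp(CT^{9/20}-n_TT^{-2/5}/8)$.

Let $\beta^*\in\mathcal B_T$ be within $T^{-1/4}$ of $\beta$ on $[0,T^{1/5}]$. Before the next spike, $Y$ is dominated by a Brownian motion with drift $L_1$ started at $y_0$. It therefore reaches $T^{1/5}$ within time $H$ with probability $O(1/T)$. Girsanov's theorem and Pinsker's inequality give, for every input pattern,
$$|F_{\beta^*,i}-F_{\beta,i}|\le\sqrt H\,T^{-1/4}+C/T .$$
Thus $D_i(\beta^*)\le T^{-1/5}$ for $T$ large. Since $\gamma_T(\widehat\beta)\le\gamma_T(\beta^*)$, outside the same event we have
$$\frac1{n_T}\sum_iD_i(\widehat\beta)\le3T^{-1/5}. \tag{6.14}$$

**Step 2: all the required input patterns occur.** Take a smooth, positive, nondecreasing function $\Upsilon$ that is constant on $[0,y_0]$ and equals $e^{y/L}$ for large $y$. Then $\mathcal L\Upsilon\le-c\Upsilon+C$, and neither inputs nor resets increase $\Upsilon(Y)$. Hence $\sup_t\mathbb E\,e^{Y_t/L}\le C$.

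Let $\kappa=(\ln T)^{1/4}$. Call $i$ *good* if $Y_{s_i}\le\kappa$ and $\bar\lambda_{s_i+}\le\kappa$. By Markov's inequality, at least half of the indices are good, outside an event of probability $C\kappa^{-8p}=C(\ln T)^{-2p}$.

Let $i$ be good. Without inputs, $\bar\lambda$ does not increase. So, with conditional probability at least $e^{-\kappa}e^{-C\kappa^2}=T^{-o(1)}$, a spike occurs in $(s_i,s_i+1]$ before any input. On this event $\bar\lambda_{\zeta_i+}\le\kappa$. The second part of Proposition 2.3 then gives, for every $\beta'$,
$$D_i(\beta')\ge T^{-o(1)}\sum_{l=1}^{n_0}\int_{|\mathbf t|\le H}(F^l_{\beta'}-F^l_\beta)^2\,e^{-\bar\xi|\mathbf t|}\,d\mathbf t .$$

**Step 3: conclusion.** Outside the two exceptional events, (6.14) shows that the last sum, taken at $\beta'=\widehat\beta$, is at most $T^{-1/6}$. Split the integrals defining $\varepsilon$ at $|\mathbf t|=c\ln T$, with $c$ small. The Cauchy–Schwarz inequality yields $\varepsilon(\widehat\beta,\beta)\le T^{-c'}$ for some $c'>0$. Proposition 4.1 gives $\|\widehat b-b\|_A\le C(\ln T)^{-p}$. On the exceptional events the loss is bounded, since $\widehat\beta\in\mathcal B$. $\square$

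### 6.7 Proof of the lower bound in Theorem 4.2

We use drifts of period $a$, so that inputs do not affect the motion of $Y$ modulo $a$. Choose a compact interval $J'=[\ell_-,\ell_+]\subset\theta-A$ that avoids $a\mathbb Z\cup(y_0+a\mathbb Z)$. Choose a compact interval $J$ of positive length in its interior.

**Step 1: two drifts with the same exit moments.** Cut $J$ into $8n$ equal cells, and place in cell $i$ a rescaled copy $\chi_i$ of a fixed smooth bump of height one. For $v\in[-1,1]^{8n}$, set
$$\beta_v(y)=-1+c\,n^{-p}\sum_{j\in\mathbb Z}\sum_{i=1}^{8n}v_i\,\chi_i(y-ja).$$
For $c$ small, all these drifts belong to $\mathcal B$.

Start the diffusion with drift $\beta_v$ at an endpoint of $J$, and let $\tau'$ be its exit time from $J'$. Consider the moments
$$\mathbb E[(\tau')^i;\ \text{exit at }\ell_\pm],\qquad0\le i<n .$$
With two starting points and two exit points, they form a continuous function $\mathbf m(v)\in\mathbb R^{4n}$.

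To each point $\mathbf x$ of the unit sphere of $\ell^1$ in $\mathbb R^{4n+1}$, associate the function on $J$ that equals $\operatorname{sign}x_i$ on consecutive intervals of lengths $|x_i|\,|J|$. Let $v(\mathbf x)$ be the vector of its means over the cells. The map $\mathbf x\mapsto v(\mathbf x)$ is odd and continuous, and at least $4n$ coordinates of $v(\mathbf x)$ equal $\pm1$. By the Borsuk–Ulam theorem, there is $v=v(\mathbf x)$ with $\mathbf m(v)=\mathbf m(-v)$. For this $v$,
$$\|\beta_v-\beta_{-v}\|^2_{L^2(J)}\ge c\,n^{-2p}. \tag{6.15}$$

**Step 2: the exit laws are exponentially close.** We treat the exit at $\ell_+$; the other is symmetric. Starting from $y\in\partial J$, the Laplace transform of the exit time on this event is $e_v(y,s)/e_v(\ell_+,s)$. Here $e_v$ solves $\mathcal Le_v=se_v$, with $e_v(\ell_-)=0$ and $e_v'(\ell_-)=1$.

The drifts are bounded in $C^1$, so (A2) holds uniformly in $v$ and $n$. It gives $|e_v|\le Ce^{C\sqrt{|s|}}$. It also shows that the ratio is at most $Ce^{-c\sqrt{|s|}}$ on the imaginary axis. The zeros of $e_v(\ell_+,\cdot)$ are negative, so its Hadamard product gives $|e_v(\ell_+,s)|\ge e_v(\ell_+,0)\ge c$ on that axis.

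By Step 1, the entire function
$$e_v(y,s)\,e_{-v}(\ell_+,s)-e_{-v}(y,s)\,e_v(\ell_+,s)$$
vanishes to order $n$ at $s=0$. By the Schwarz lemma on the disc $|s|\le n^2$, it is bounded there by $Ce^{Cn}(|s|/n^2)^n$. This is at most $Ce^{-n}$ when $|s|\le cn^2$.

Fourier inversion, split at $|s|=cn^2$, shows that the two exit densities differ by at most $Ce^{-cn}$ uniformly. Exit times have uniformly exponential tails. Hence the two laws of the pair (exit time, exit point) are within $Ce^{-cn}$ in total variation.

**Step 3: coupling of the spike trains.** Use the same $N$ in both models. After each spike, periodicity allows us to write $Y=Z-a\times(\text{number of inputs since that spike})$. Here $Z$ is a fresh diffusion on $\mathbb R$, started at $y_0$, with drift $\beta_{\pm v}$. Given $N$, the next spike time depends on $Z$ only through the path of $\lceil Z/a\rceil$.

Call *sojourn* a period that begins when $Z$ hits some $J+ja$ and ends when it leaves $J'+ja$. Outside sojourns, both drifts equal $-1$ and we use the same Brownian motion. At the start of each sojourn, we couple the two pairs (exit time, exit point) maximally. By Step 2, this fails with conditional probability at most $Ce^{-cn}$. During a sojourn $\lceil Z/a\rceil$ is constant. So the two spike trains agree as long as no coupling fails, even if a spike interrupts a sojourn.

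Between the starts of two consecutive sojourns, the continuous part of $Y$ oscillates by at least $\operatorname{dist}(J,\partial J')$, and its drift is bounded. Each such gap therefore exceeds a fixed positive time with conditional probability at least $1/2$. The expected number of sojourns that start before $T$ is thus at most $C(T+1)$.

The two laws of the data on $[0,T]$ are consequently within $C(T+1)e^{-cn}$ in total variation. This is at most $1/2$ for $n=\lceil C'\ln T\rceil$ with $C'$ large. Le Cam's two-point inequality and (6.15) complete the proof. $\square$

## 7 Appendix: theoretical results

Let $q$ be real and continuous on $[0,\infty)$, with $-d^2/dy^2+q$ bounded below on $C_c^\infty(0,\infty)$. Let $s(\cdot,z)$ solve $-s''+qs=zs$ with $s(0)=0$ and $s'(0)=1$. The following results can be found in Marchenko (1986) and Levitan (1987), except where another source is named.

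**(A1) Spectral measure.** The operator is in the limit point case at infinity (Hartman, 1948). In particular, for each $z$ the square integrable solutions form a space of dimension at most one. There is a unique measure $\nu$ such that $f\mapsto\int f\,s(\cdot,z)\,dy$ extends to a unitary map from $L^2(0,\infty)$ onto $L^2(\nu)$. This map diagonalizes the Dirichlet realization. We have $\nu((-\infty,z])\sim\frac2{3\pi}z^{3/2}$ as $z\to\infty$, and $\nu$ determines $q$.

**(A2) Growth of solutions.** The function $s(y,\cdot)$ is entire, and
$$\Big|s(y,k^2)-\frac{\sin ky}k\Big|\le\frac{C\,e^{y|\operatorname{Im}k|}}{(1+|k|)^2},$$
where $C$ depends only on bounds for $y$ and for $|q|$ on $[0,y]$.

**(A3) Transformation operators.** For two continuous potentials $q$ and $\tilde q$, there is a continuous kernel $K_0$ on $\{0\le y\le x\}$, with $K_0(x,0)=0$, such that for all $z$
$$\tilde s(x,z)=s(x,z)+\int_0^xK_0(x,y)\,s(y,z)\,dy .$$

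**(A4) Insertion of spectral mass** (see also Gesztesy and Teschl, 1996). Let $z_*\in\mathbb R$ and $c>0$. Put $s_*=s(\cdot,z_*)$ and $\Gamma(y)=1+c\int_0^ys_*^2$. The potential $\tilde q=q-2(\ln\Gamma)''$ has spectral measure $\nu+c\delta_{z_*}$. If $-f''+qf=zf$ with $z\ne z_*$, then
$$f-\frac{c\,s_*\,(s_*f'-s_*'f)}{(z_*-z)\,\Gamma}$$
solves the same equation with $\tilde q$ in place of $q$.
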